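\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}
\usepackage{times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corr}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\title{Universal MMSE Filtering Takes Logarithmic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A universal filter causally estimates an arbitrary bounded signal from $T$ noisy samples, and competes with the best linear filter that has $d$ coefficients. Garber and Hazan \cite{GH} reduced the time per sample of such a filter from quadratic to linear in $d$. We determine how much further it can be reduced.
\begin{enumerate}
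\item
Regret $d^{O(1)}T^{1-\Omega(1)}$, and in particular logarithmic regret, requires $\Omega(\log d)$ time per sample once $T$ exceeds a polynomial in $d$. The bound is unconditional and covers nonlinear and randomized filters. It holds for real arithmetic of unlimited precision, and in the cell-probe model with words of $O(\log T)$ bits.
\item
The bound is tight. With $b$-bit words, regret $\eps T$ costs $\Theta(1+\log d\cdot\log(1/\eps)/b)$ probes per sample, for all $\eps$ between about $d^3/T$ and $(\log d)^{-9}$. With real arithmetic, logarithmic regret costs $(\log d)^{1+o(1)}$ operations per sample. The same costs suffice for polylogarithmic adaptive regret.
\end{enumerate}
\end{abstract}

\section{Introduction}
This paper is about the computation needed to denoise a signal as it arrives. At each iteration a filter receives one noisy sample, and it must estimate the clean sample before it sees the next one.

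We work in the model of Moon and Weissman \cite{MW}. The signal is any bounded sequence, and the noise is independent, bounded and centered, with known variance. A filter is judged by its {\it regret}, which is the amount by which its total squared error exceeds that of the best linear filter of order $d$. Moon and Weissman obtained logarithmic regret in time $O(d^2)$ per sample. Garber and Hazan \cite{GH} obtained it in time $O(d)$. They also obtained logarithmic {\it adaptive regret}, that is, regret on every interval, by starting a new copy of their filter every $2d$ samples.

Linear time is what it takes to evaluate one inner product. But each iteration has only one number as input and one as output, so the size of the data gives no lower bound beyond a constant. Nor does a regret guarantee prescribe any function that the filter has to compute. For example, if the noise is $\pm1$ and the signal is smaller than $1$ in magnitude, then the rule $y\mapsto y-\mathrm{sign}(y)$ recovers the signal exactly in constant time, whatever $d$ is. A lower bound has to exclude all such nonlinear shortcuts.

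We show that the time required is logarithmic in $d$. For any noise density of bounded variation, such as a uniform or a truncated Gaussian density, we construct a random signal on which every filter of small regret has to reproduce its old samples accurately at about $\log d$ different delays. Each delay is paid for by different steps of the computation. We then give an algorithm that matches the bound. In the cell-probe model this determines the trade-off between regret and time up to a constant factor. When $T$ is polynomial in $d$ and words have $\Theta(\log T)$ bits, $\tau$ probes per sample buy an average regret of $2^{-\Theta(\tau)}$, for $\tau$ ranging from order $\log\log d$ to order $\log d$.

\subsection{Related Work}
Linear time \cite{GH} is the best running time we know to have been stated for universal filtering, and we know of no earlier super-constant lower bound. The means for beating linear time are classical. Block gradient filters can be updated with the FFT \cite{Ferrara}, and the same idea has been applied to recursive least squares \cite{SM}. A fixed convolution can be evaluated without delay in polylogarithmic time per sample \cite{FS,Gardner,vdH}. Our algorithm combines these tools with the block analysis of \cite{GH} and with standard methods for adaptive regret \cite{HS,DGS}. Its purpose is to show that the lower bound cannot be raised.

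The work closest to our lower bound is that of Clifford and Jalsenius \cite{CJ}. They proved that computing an online convolution of length $d$ exactly, modulo $q$, takes $\Theta(\log d\cdot\log q/b)$ probes per output. They used the information transfer method of P\u{a}tra\c{s}cu and Demaine \cite{PD}, together with a vector of geometrically spaced taps that goes back to Paterson, Fischer and Meyer \cite{PFM}. We use both ideas, and add two things. The first is a stability lemma, which shows that small regret forces an arbitrary filter to stay close to one particular convolution. It starts from the familiar fact that the optimal estimator is linear when signal and noise have the same law (see \cite{AVR}). The second is a form of information transfer for approximate computation with real registers, where a single register may hold any number of bits. For this we encode a computation path by quadratic equations, as Ben-Or did \cite{BenOr}, and count sign patterns \cite{BPR}.

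For least squares with unstructured data there are polynomial lower bounds on the update time, conditional on the online matrix-vector conjecture \cite{JPW}. They do not apply to filtering, where consecutive data vectors are shifts of one another.

\section{Preliminaries}

\subsection{Problem Setting}
A signal $x_1,\dots,x_T\in[-B_X,B_X]$ is fixed in advance. The noise variables $n_t\in[-B_N,B_N]$ are independent, with mean zero and known variance $\sigma^2>0$. The samples are $y_t=x_t+n_t$, with $y_t=0$ for $t\le0$. Let $Y_t=(y_t,\dots,y_{t-d+1})$. We number its coordinates $0,\dots,d-1$ and write $e_0=(1,0,\dots,0)$. The loss of $w\in\R^d$ at time $t$ is $l_t(w)=(x_t-w^\top Y_t)^2$.

A {\it filter} is any measurable rule that produces an estimate $\hat x_t$ from $y_1,\dots,y_t$ and an independent random seed. For an interval $I\subseteq[T]$ put
\[
R_I=\sup_x\left\{\E\sum_{t\in I}(x_t-\hat x_t)^2-\min_{w\in\R^d}\E\sum_{t\in I}l_t(w)\right\}.
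\]
The regret is $R_{[T]}$ and the adaptive regret is $\max_IR_I$. Throughout, $T\ge d\ge4$ and $\log$ is to base $2$. Implied constants may depend on $B_X$, $B_N$, $\sigma$ and, in the lower bound, on the noise density.

\subsection{Models of Computation}
Iteration $t$ consists of the steps that follow the output of $\hat x_{t-1}$, up to and including the output of $\hat x_t$. The sample $y_t$ is presented only during iteration $t$. The {\it cost} of a filter is its expected number of steps divided by $T$, for the worst signal. We count steps in two ways.

In the {\it arithmetic model} the filter is, for each value of the seed, an algebraic computation tree. A step reads the current sample, creates a real constant, adds, subtracts or multiplies two earlier values, takes the reciprocal or square root of an earlier value, branches on whether an earlier value is positive, or outputs an earlier value. Values are exact real numbers, and storage is free. The linear-time filter of \cite{GH} has cost $O(d)$ in this model.

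In the {\it cell-probe model} the filter has a memory of $b$-bit cells with $b$-bit addresses, and nothing else survives from one iteration to the next. A step, or probe, reads or writes one cell. The time $t$, the exact sample $y_t$, the seed and all computation are free. A lower bound in this model applies to a word RAM with any instruction set.

\subsection{Using Sign Patterns and Online Convolution}
We use two published results. The first is the degree-two case of a bound of Basu, Pollack and Roy.

\begin{fact}[\cite{BPR}]\label{SignFact}
Let $Z\subseteq\R^m$ be the common zero set of finitely many polynomials of degree at most $2$, and suppose that $Z$ has real dimension at most $p$. Then any $N$ polynomials of degree at most $2$ take at most $3^m\sum_{0\le j\le p}\binom Nj4^j$ sign patterns on $Z$.
\end{fact}

The second is van der Hoeven's relaxed multiplication, applied over the complex numbers.

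\begin{fact}[\cite{vdH}]\label{ConvFact}
The first $n$ coefficients of the product of two power series can be computed in $n\log n\cdot e^{O(\sqrt{\log\log n})}$ arithmetic steps, in such a way that coefficient $i$ is output before any later coefficient of the factors is read.
\end{fact}

\section{A Logarithmic Lower Bound}\label{LowerSec}
In this section $B_N=1$ and $B_X\ge2$. The noise is i.i.d., with a density $f$ whose total variation on $\R$ is $V<\infty$. In particular $f\le V$.

The hard signal is a sequence distributed like the noise, plus faint echoes of that sequence. Given a target $\eps$ for the average regret, set
\[
L=\lfloor\log d\rfloor-1,\qquad\gamma=\eps^{1/3},\qquad\kappa=\gamma/L .
\]
Let $u_1,\dots,u_T$ be i.i.d.\ with density $f$ and independent of the noise. Let $u_t=0$ for $t\le0$, and define
\begin{equation}\label{Signal}
x=u+Hu,\qquad\text{where}\quad(Hu)_t=\kappa\sum_{j=0}^{L-1}u_{t-3\cdot2^j}.
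\end{equation}
The $T\times T$ matrix $H$ is strictly lower triangular and has operator norm at most $\gamma$. Also $|(Hu)_t|\le\gamma$, so $|x_t|\le2$. This signal yields the following bound, even for filters that know $f$ and the distribution (\ref{Signal}).

\begin{theorem}\label{LowerThm}
Let $d$ be sufficiently large in terms of $V$, and let $0<\eps\le(\log d)^{-9}$. Every filter with regret at most $\eps T$ has cost
\begin{align*}
&\Omega\left(1+\frac{\log d\cdot\log(1/\eps)}{b}\right)&&\text{in the cell-probe model,}\\
&\Omega\big(\min\{\log d,\ \log(1/\eps)\}\big)&&\text{in the arithmetic model.}
\end{align*}
\end{theorem}

\begin{corr}\label{LowerCor}
Fix $a\ge1$ and $0<\alpha<1$. Let $d$ be sufficiently large and $T\ge d^{2a/\alpha}$. Every filter with regret or adaptive regret at most $d^aT^{1-\alpha}$ has arithmetic cost $\Omega(\log d)$ and cell-probe cost $\Omega(\log d\cdot\log T/b)$.
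\end{corr}

The corollary is the case $\eps=T^{-\alpha/2}$, which is at most $1/d$.

The idea of the proof is as follows. Without the echoes, signal and noise would have the same law, and $y_t/2$ would be the best of all estimates, linear or not. With the echoes, the natural first-order correction is
\[
x^\circ=\tfrac12y+\tfrac14Hy .
\]
All delays in $H$ are less than $d$, so $x^\circ$ is the output of a linear filter of order $d$. We show that a nonlinear filter can improve on $x^\circ$ by only about $\gamma^3$ per sample. This is far below the energy $\kappa^2$ of a single echo, so a filter of small regret must reproduce every echo to $\Omega(\log(1/\eps))$ bits.

\begin{lemma}\label{KeyLemma}
Let $\eps\le1/8$. If a filter has regret at most $\eps T$, then on the signal (\ref{Signal}),
\[
\E\Vert\hat x-x^\circ\Vert^2=O\big(\gamma^3\ln(1/\gamma)\,T\big).
\]
\end{lemma}

\begin{proof}
Put $s=u+n$ and $v=u-n$, so that $y=s+Hu$. We first show that all the samples together reveal little about $v$. Namely, $\bar v=\E[v\mid y_1,\dots,y_T]$ satisfies
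\begin{equation}\label{Hidden}
\E\Vert\bar v\Vert^2=O\big(\gamma\ln(1/\gamma)\,T\big).
\end{equation}
The pair $(s_t,v_t)$ has density $q(s,v)=\frac12f(\frac{s+v}2)f(\frac{s-v}2)$, which is even in $v$. The earlier pairs $(y_i,v_i)$, $i<t$, determine $u_1,\dots,u_{t-1}$ recursively, and hence they determine $h=(Hu)_t$. Given these pairs, $(y_t,v_t)$ has density $q_h(y,v)=q(y-h,v)$. Shifting $s_t$ by $h$ amounts to shifting each of $u_t$ and $n_t$ by $h/2$. Therefore $\Vert q_h-q\Vert_1\le V|h|\le V\gamma$.

Let $\tilde q=(1-\gamma)q+\gamma U$, where $U$ is the uniform density on $[-3,3]\times[-2,2]$. Then $\Vert q_h-\tilde q\Vert_1\le(V+2)\gamma$, and $q_h\le M\tilde q$ with $M=12V^2/\gamma$. Since $z\ln z\le(1+\ln M)|z-1|$ for $0\le z\le M$, we get
\[
\KL(q_h\Vert\tilde q)\le(1+\ln M)\Vert q_h-\tilde q\Vert_1=O(\gamma\ln(1/\gamma)).
\]
Let $P$ be the law of $(y,v)$, and let $Q$ be the product of $T$ copies of $\tilde q$. Two applications of the chain rule give
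\[
\E\,\KL(P_{v|y}\Vert Q_{v|y})\le\KL(P\Vert Q)=O(\gamma\ln(1/\gamma)\,T).
\]
Under $Q_{v|y}$ the coordinates of $v$ are independent, symmetric and bounded by $2$. By the Donsker--Varadhan inequality, for every $\lambda\in\R^T$,
\[
\lambda^\top\bar v\le\KL(P_{v|y}\Vert Q_{v|y})+\ln\E_{Q_{v|y}}e^{\lambda^\top v}\le\KL(P_{v|y}\Vert Q_{v|y})+2\Vert\lambda\Vert^2 .
\]
Taking $\lambda=\bar v/4$ gives $\Vert\bar v\Vert^2\le8\,\KL(P_{v|y}\Vert Q_{v|y})$, which proves (\ref{Hidden}).

Now let $D=\hat x-x^\circ$. Substituting $y=s+Hu$ and $2u-s=v$ gives
\[
x-x^\circ=\tfrac12v+\tfrac14Hv-\tfrac14H^2u .
\]
The signal is independent of the noise, so we may average the regret bound over it. This gives $\E\Vert x-\hat x\Vert^2\le\E\Vert x-x^\circ\Vert^2+\gamma^3T$. Thus $\E\Vert D\Vert^2$ is finite, and expanding the square,
\[
\E\Vert D\Vert^2\le\gamma^3T+\E[D^\top v]+\tfrac12\E[D^\top Hv]-\tfrac12\E[D^\top H^2u].
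\]
By causality, $D_t$ is a function of the seed, of $(u_i,n_i)_{i<t}$ and of $s_t$. Given these, $v_t$ is symmetric, so $\E[D^\top v]=0$. Since $D$ is a function of $y$ and the seed, $\E[D^\top Hv]=\E[D^\top H\bar v]$. Finally, $\Vert H\bar v\Vert\le\gamma\Vert\bar v\Vert$ and $\Vert H^2u\Vert\le\gamma^2\sqrt T$. Write $\rho^2=\E\Vert D\Vert^2/T$. By Cauchy--Schwarz and (\ref{Hidden}),
\[
\rho^2\le\gamma^3+\rho\cdot O\left(\sqrt{\gamma^3\ln(1/\gamma)}\right),
\]
and solving for $\rho$ completes the proof.
\end{proof}

To turn the lemma into a bound on time, consider $4r$ consecutive iterations, where $r=2^j$. The echo with delay $3r$ carries the noise of the first quarter into the outputs of the last quarter. So $\Omega(r\log(1/\eps))$ bits must pass from the first half to the second. In the arithmetic model they could all be packed into one register, but we show that this takes $\Omega(\log(1/\eps))$ steps per sample. Otherwise $\Omega(r)$ registers must be passed. Summing over the $L$ values of $r$ gives the theorem. The details are in Appendix \ref{Proofs}.

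\section{A Matching Algorithm}
We return to general noise. Split time into $N=\lceil T/k\rceil$ blocks of length $k$, the last possibly incomplete, where $k\ge2d$ is a power of two. Algorithm \ref{BlockFilter} keeps its coefficients fixed within a block. It has one expert for each member of a family $\mathcal P$ of subintervals of $[N]$. We use two settings:
\begin{itemize}
\item {\it Static}: $k<4d$ and $\mathcal P=\{[N]\}$.
\item {\it Adaptive}: $k=\Theta(d\log T)$, and $\mathcal P$ consists of all dyadic intervals contained in $[N]$.
\end{itemize}
Let $\mathcal W=\{w\in\R^d:\Vert w\Vert\le2\}$. Since $\Vert Y_t\Vert=O(\sqrt d)$, the vectors $z_c$ in the algorithm have norm $O(d)$. Let $\Delta=O(d)$ be the diameter of a ball that contains $\mathcal W$ and every point within distance $1$ of a possible $z_c$.

\begin{algorithm}
\caption{BlockFilter}
\label{BlockFilter}
\begin{algorithmic}[1]
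\STATE Input: $k$, $\mathcal P$, $\Delta$.
\FOR{$c=1,\dots,N$}
\STATE For each $P\in\mathcal P$ that starts at $c$, set $\omega_P\leftarrow1$.
\STATE For each $P\ni c$, let $w_c^P$ be the projection onto $\mathcal W$ of the mean of the vectors $z_i$ with $i\in P$, $i<c$ (or $0$ if there are none).
\STATE $w_c\leftarrow\sum_{P\ni c}\omega_Pw_c^P\big/\sum_{P\ni c}\omega_P$.
\STATE For each $t$ in block $c$, output $\hat x_t=w_c^\top Y_t$.
\STATE $z_c\leftarrow w_c-\frac{2}{k\sigma^2}\sum_{t\text{ in block }c}\left((w_c^\top Y_t-y_t)Y_t+\sigma^2e_0\right)$.
\STATE For each $P\ni c$, set $\omega_P\leftarrow\omega_P\left(1+\frac1{2\Delta^2}(w_c-z_c)^\top(w_c-w_c^P)\right)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{UpperThm}
Algorithm \ref{BlockFilter} has regret $O(d^3\log T)$ in the static setting, and adaptive regret $O(d^3\log^3T)$ in the adaptive setting. In both settings it can be implemented with
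\begin{enumerate}
\item[(a)] arithmetic cost $\log d\cdot e^{O(\sqrt{\log\log d})}$.
\end{enumerate}
For $1/T\le\eps\le1/\log d$, at the price of adding $O(\eps T)$ to these regret bounds, it can be implemented with
\begin{enumerate}
\item[(b)] arithmetic cost $O(\log(d/\eps))$, or
\item[(c)] cell-probe cost $O(1+\log d\cdot\log(1/\eps)/b)$, provided that $b\ge C\log T$ for a suitable constant $C$.
\end{enumerate}
\end{theorem}

\begin{corr}\label{TightCor}
Under the assumptions of Section \ref{LowerSec}, let $d$ and the constant $C$ be sufficiently large, let $b\ge C\log T$, and let
\[
\frac{Cd^3\log^3T}{T}\le\eps\le(\log d)^{-9}.
\]
The least cell-probe cost of a filter with regret at most $\eps T$ is
\[
\Theta\left(1+\frac{\log d\cdot\log(1/\eps)}{b}\right).
\]
The least arithmetic cost is $\Theta(\log d)$ if $\eps=d^{-\Theta(1)}$, and it is $(\log d)^{1+o(1)}$ whenever $\eps\le1/d$. All three statements also hold for adaptive regret.
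\end{corr}

The corollary follows from Theorem \ref{LowerThm} and from Theorem \ref{UpperThm} with $\eps$ divided by a constant. Taking $\eps=1/T$ in (c) gives logarithmic regret with $O(\log d)$ probes per sample for every $T$.

For comparison, the bounds of \cite{GH} against all of $\R^d$ are $O(d^4\log T)$. We save a factor $d$ because the best filter always lies in $\mathcal W$. Our adaptive bound has two more factors of $\log T$, and it is no larger than theirs when $T\le2^{\sqrt d}$. All costs here are amortized. Implementation (a) uses ordinary FFT arithmetic, whereas (b) and (c) exploit the full strength of their models.

The next lemma is the block argument of \cite{GH}, stated so that all experts share one gradient per block, as in \cite{WZZ}. It reduces filtering to predicting the vectors $z_c$ under squared distance.

\begin{lemma}\label{BlockLemma}
Suppose that block $c$ is complete and that $w_c\in\mathcal W$ depends only on the samples before it. Then for every fixed $w\in\R^d$,
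\[
\E\sum_{t\text{ in block }c}\big(l_t(w_c)-l_t(w)\big)\le\frac{k\sigma^2}2\,\E\left[\Vert w_c-z_c\Vert^2-\Vert w-z_c\Vert^2\right].
\]
\end{lemma}

\begin{proof}
Condition on the samples before the block, and let $\xi=w_c-w$. We have
\[
l_t(w_c)-l_t(w)=2(w_c^\top Y_t-y_t+n_t)Y_t^\top\xi-(Y_t^\top\xi)^2 .
\]
Since $\E[n_tY_t]=\sigma^2e_0$, the first terms sum in expectation to $k\sigma^2\E[(w_c-z_c)^\top\xi]$. For at least $k/2$ values of $t$, all entries of $Y_t$ belong to the block, and then $\E(Y_t^\top\xi)^2\ge\sigma^2\Vert\xi\Vert^2$. The lemma follows from the identity $2(w_c-z_c)^\top\xi-\Vert\xi\Vert^2=\Vert w_c-z_c\Vert^2-\Vert w-z_c\Vert^2$.
\end{proof}

In the cell-probe implementation, learning the coefficients takes only $O(1)$ probes per sample. The rest of the cost comes from producing the outputs without delay. Appendix \ref{Proofs} gives the regret calculation and the three implementations.

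\appendix

\section{Proof of Theorems \ref{LowerThm}, \ref{UpperThm}}\label{Proofs}
We begin with the lower bound. For $r\in\{1,2,4,\dots,2^{L-1}\}$, a {\it window} of scale $r$ is an interval $\{4ri+1,\dots,4ri+4r\}$ contained in $[T]$, where $i\ge0$ is an integer. Since $4r\le d\le T$, there are at least $T/(8r)$ windows of scale $r$.

In the cell-probe model, the {\it transfer} of a window is the number of cells that are read during its second half at a moment when their latest write was in its first half. In the arithmetic model it is the number of values, samples included, that are produced in the first half and used in the second half. Two given iterations lie in opposite halves of at most one window, and a step uses at most two cells or values. Hence in every run
\begin{equation}\label{Charge}
\sum_{\text{windows of all scales}}\text{transfer}\ \le\ 2\cdot(\text{number of steps}).
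\end{equation}

Consider a window of scale $r$, with first quarter $A$ and last quarter $F$. A time in $F$ and a time in $A$ differ by more than $2r$ and by less than $4r$. The only delay of $H$ in this range is $3r$. So, writing subscripts for restrictions,
\[
x_F^\circ=\zeta+\tfrac\kappa4\,n_A ,
\]
where $\zeta\in\R^r$ depends only on the signal and on the noise outside $A$. Let $\hat n$ be the vector $\frac4\kappa(\hat x_F-\zeta)$ with each coordinate clipped to $[-1,1]$. Then
\begin{equation}\label{Guess}
\Vert\hat n-n_A\Vert\le\tfrac4\kappa\Vert\hat x_F-x_F^\circ\Vert .
\end{equation}
Let $K=\lceil\gamma^{-1/8}\rceil$, so that $\log K\ge\frac1{24}\log(1/\eps)$. Note that $\gamma\le(\log d)^{-3}$, so $K$ is large when $d$ is. Partition $[-1,1]$ into $K$ intervals of equal length, and $[-1,1]^r$ into the corresponding $K^r$ cubes.

\begin{claim}\label{CountClaim}
Fix a window of scale $r$, the signal, the seed and the noise outside $A$. Let $n_A$ range over the values for which the window has transfer at most $p$ and contains at most $m$ steps. The number of cubes in which $\hat n$ can lie is at most $2^{2bp+1}$ in the cell-probe model, and at most $6^me^{4r}K^p$ in the arithmetic model.
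\end{claim}

\begin{proof}
The run before the window, the samples in its second half and the vector $\zeta$ are all fixed.

In the cell-probe model, list the addresses of the transferred cells and their contents at the end of the first half. This list is enough to replay the second half. Indeed, a cell read there has either been written earlier in the second half, or is on the list, or still holds what it held before the window. So the list determines $\hat n$. The number of lists is at most $\sum_{0\le i\le p}2^{2bi}\le2^{2bp+1}$.

In the arithmetic model, the window starts at a fixed node of a binary tree. No path through the window is a proper prefix of another, so at most $2^m$ of these paths have at most $m$ steps. Fix such a path with transfer at most $p$. The path determines which values are transferred. Introduce a variable for each transferred value, and one for each step of the second half other than a branch. There are at most $m$ variables. Values from before the window, and samples of the second half, are constants.

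Each non-branching step of the second half gives an equation for its variable $X$, of one of the forms
\[
X=X',\qquad X=X'\pm X'',\qquad X=X'X'',\qquad XX'=1,\qquad X^2=X',
\]
where $X'$ and $X''$ are earlier variables or constants. Let $Z$ be the set of real solutions. Every run along the path gives a point of $Z$. Once the transferred values are chosen, each further variable in turn has at most two possible values. So $Z$ projects with finite fibers to a space of dimension at most $p$, and therefore $\dim Z\le p$.

The cube containing $\hat n$ is determined by comparing each of the $r$ output variables of $F$ with $K-1$ fixed thresholds. By Fact \ref{SignFact}, the number of cubes for this path is at most
\[
3^m\sum_{0\le j\le p}\binom{rK}j4^j\le3^mK^p\left(1+\frac4K\right)^{rK}\le3^mK^pe^{4r}.
\]
Multiplying by the number of paths gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{LowerThm}]
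Let $\tau$ be the cost of the filter. On the signal (\ref{Signal}) it makes at most $\tau T$ steps in expectation. In the arithmetic model we may assume that $\tau\le\frac1{128}\log_6K$, since otherwise $\tau=\Omega(\log(1/\eps))$ and we are done. Fix a scale $r$, and set
\begin{align*}
p&=\frac{r\log K}{4b},&m&=\infty&&\text{in the cell-probe model,}\\
p&=\frac r4,&m&=\frac{r\log_6K}4&&\text{in the arithmetic model.}
\end{align*}
In both cases Claim \ref{CountClaim} allows at most $e^{4r}K^{r/2}$ cubes. Choose a window of scale $r$ uniformly at random. We show that each of the following three events has probability at most $1/4$.

{\it (i) $\Vert\hat n-n_A\Vert>\sqrt r/K$.} The windows of scale $r$ are disjoint, and $L\le\gamma^{-1/3}$. By (\ref{Guess}) and Lemma \ref{KeyLemma},
\[
\E\Vert\hat n-n_A\Vert^2\le\frac{8r}T\cdot\frac{16L^2}{\gamma^2}\,\E\Vert\hat x-x^\circ\Vert^2=O\big(r\gamma^{1/3}\ln(1/\gamma)\big).
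\]
Since $K^{-2}\ge\gamma^{1/4}/4$, this is at most $r/(4K^2)$ for large $d$. Markov's inequality gives the bound.

{\it (ii) The window contains more than $m$ steps.} This concerns only the arithmetic model. There the expected number of steps in the window is at most $8r\tau\le m/4$, and Markov's inequality applies again.

{\it (iii) Neither (i) nor (ii) occurs, and the transfer is at most $p$.} Condition on everything that is fixed in Claim \ref{CountClaim}. The conditional density of $n_A$ is at most $V^r$. On this event, $n_A$ is within distance $2\sqrt r/K$ of the center of one of the allowed cubes. A ball of that radius in $\R^r$ has volume at most $(2\pi e)^{r/2}(2/K)^r\le(9/K)^r$. So the probability is at most
\[
e^{4r}K^{r/2}\left(\frac{9V}K\right)^r=\left(\frac{9e^4V}{\sqrt K}\right)^r,
\]
which is at most $1/4$ for large $d$.

Hence the transfer exceeds $p$ with probability at least $1/4$. Being an integer, it is then at least $\max\{1,p\}$. The windows of scale $r$ therefore have expected total transfer at least $T\max\{1,p\}/(32r)$. Summing over the $L$ scales and using (\ref{Charge}),
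\[
\tau\ge\frac1{64}\sum_r\frac{\max\{1,p\}}r .
\]
In the cell-probe model the right side is at least $\frac1{64}\max\{1,L\log K/(4b)\}$, where the first term comes from $r=1$. In the arithmetic model it is at least $L/256$.
\end{proof}

For Theorem \ref{UpperThm} we need two more claims. The first is a standard calculation for sleeping experts (compare \cite{DGS}).

\begin{claim}\label{ExpertClaim}
For every $P\in\mathcal P$ and $w\in\mathcal W$, summing over the complete blocks $c\in P$,
\[
\sum_c\left(\Vert w_c-z_c\Vert^2-\Vert w-z_c\Vert^2\right)=O(\Delta^2\log T).
\]
\end{claim}

\begin{proof}
By the definition of $w_c$, each update preserves the total weight. So $\omega_P\le|\mathcal P|\le2T$ at all times. Let $\eta=1/(4\Delta^2)$ and $\psi_c=2(w_c-z_c)^\top(w_c-w_c^P)$. Then $|\eta\psi_c|\le1/2$ and $\eta\psi_c^2\le\Vert w_c-w_c^P\Vert^2$. Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,
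\begin{align*}
\ln(2T)\ge\sum_c\ln(1+\eta\psi_c)&\ge\eta\sum_c\left(\psi_c-\Vert w_c-w_c^P\Vert^2\right)\\
&=\eta\sum_c\left(\Vert w_c-z_c\Vert^2-\Vert w_c^P-z_c\Vert^2\right).
\end{align*}
Next, $w_c^P$ minimizes over $\mathcal W$ the sum of squared distances to the earlier vectors of $P$. By induction on the number of blocks, using in each block the minimizer that also includes the current vector gives total loss at most that of $w$. The $j$-th vector of $P$ moves the minimizer by at most $\Delta/j$, which changes the loss by at most $2\Delta^2/j$. Hence
\[
\sum_c\left(\Vert w_c^P-z_c\Vert^2-\Vert w-z_c\Vert^2\right)\le2\Delta^2(1+\ln T).
\]
Adding the two bounds proves the claim.
\end{proof}

The second claim is a low-precision form of the usual dyadic scheme for online convolution \cite{FS}. Partial sums can be as large as $\sqrt d$ and coefficients as small as $1/\sqrt d$. Reduction modulo a constant and random rounding avoid the $\log d$ bits per number that this would otherwise require.

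\begin{claim}\label{ProbeClaim}
Let $\eps$ and $b$ be as in Theorem \ref{UpperThm}(c), and suppose that $w_c\in\mathcal W$ is available at the start of block $c$, with $w_1=0$. With $O(1+\log d\cdot\log(1/\eps)/b)$ probes per sample one can output estimates satisfying $|\hat x_t-x_t|\le|o_t-x_t|$, where the $o_t$ are random variables with $\E(o_t-w_c^\top Y_t)^2=O(\eps^2)$.
\end{claim}

\begin{proof}
Choose $\delta=\Theta(\eps/\log d)$ such that $B_X/\delta$ is an integer. Let $\beta=\log(1/\eps)$, so that $\log(1/\delta)=O(\beta)$ and $\beta=O(b)$. For each power of two $\ell<d$, {\it level} $\ell$ consists of the coefficients $w_c(i)$ with $\ell\le i<2\ell$, padded with zeros.

Round each sample to a neighboring multiple $\tilde y_t$ of $\delta$, and append it to a packed array. At the start of a block, round each coefficient of level $\ell$ to a neighboring multiple $\tilde w(i)$ of $\delta/\sqrt\ell$, and round $w_c(0)$ to a neighboring multiple $\tilde w(0)$ of $\delta$. All these roundings are random, unbiased and independent. Since $\Vert w_c\Vert\le2$, the $\ell$ integers describing level $\ell$ have absolute values summing to $O(\ell/\delta)$. By concavity of the logarithm they can be stored in $O(\ell\beta)$ bits.

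After each iteration $t_0$, go through the levels $\ell$ that divide $t_0$, from the largest to the smallest. For $t_0<t\le t_0+\ell$, compute and store in a packed array
\[
S_\ell(t)=S_{2\ell}(t)+\Big[\sum_{\ell\le i<2\ell}\tilde w(i)\tilde y_{t-i}\Big]_\delta\pmod{6B_X}.
\]
Here $[\,\cdot\,]_\delta$ is the nearest multiple of $\delta$, and $S_{2\ell}=0$ for the top level. Since $\ell$ divides $k$, these times $t$ lie in one block, and we use the coefficients of that block. Only the $2\ell$ latest samples are needed, and each residue has $O(\beta)$ bits. So level $\ell$ takes $O(1+\ell\beta/b)$ probes once every $\ell$ iterations. The total per sample is $O(1+\beta\log d/b)$.

Let $o_t$ be $\tilde w(0)y_t$ plus the sum of the bracketed terms over all levels. Its difference from $w_c^\top Y_t$ has three parts. Rounding the samples contributes a term with second moment at most $\delta^2\Vert w_c\Vert^2$. Rounding the coefficients contributes a term with second moment $O(\delta^2)$ per level. The brackets contribute $O(\delta\log d)$ in absolute value. Hence $\E(o_t-w_c^\top Y_t)^2=O(\eps^2)$.

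By reading $S_1(t)$ and $\tilde w(0)$, the filter learns $o_t$ modulo $6B_X$. It takes the representative in $[-3B_X,3B_X)$, clips it to $[-B_X,B_X]$, and outputs the result. If $o_t$ equals this representative, clipping does not increase the error. Otherwise $|o_t-x_t|\ge2B_X\ge|\hat x_t-x_t|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{UpperThm}]
{\it Regret.} Every iteration has loss $O(d)$, so we may assume that the interval $I$ has length at least $2d$. For $t\ge d$ we have $\E\,l_t(w)\ge\sigma^2\Vert w\Vert^2$. So the expected loss of $w$ on $I$ is at least $\sigma^2|I|\,\Vert w\Vert^2/2$, while that of $e_0$ is $\sigma^2|I|$. Thus the best filter on $I$ lies in $\mathcal W$.

At most $2k$ iterations of $I$ lie outside the complete blocks contained in $I$, and they contribute $O(kd)$. By Lemma \ref{BlockLemma} and Claim \ref{ExpertClaim}, the complete blocks of any $P\in\mathcal P$ contribute $O(kd^2\log T)$. In the static setting this gives $R_{[T]}=O(d^3\log T)$. In the adaptive setting the complete blocks in $I$ form a disjoint union of $O(\log T)$ members of $\mathcal P$. Hence $R_I=O(kd^2\log^2T)=O(d^3\log^3T)$.

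{\it Implementation (a).} Since $w_1=0$, and no update is needed after the last block, the work between two blocks can be charged to the earlier one. We keep a running sum of the vectors $z_i$ for each active $P$. Maintaining these sums and the weights, and forming $w_c$, takes $O(d)$ steps per active interval. This is $O(k)$ steps per block in both settings.

Cut a block into $O(k/d)$ pieces of length at most $d$. On each piece, the values $w_c^\top Y_t$ are one convolution of length $O(d)$, and the contribution to $z_c$ is another. So $z_c$ can be computed at the end of the block in $O(k\log d)$ steps by the FFT. To produce the outputs without delay, apply Fact \ref{ConvFact} to $w_c$ and to each piece preceded by the $d-1$ samples before it. This proves (a).

{\it Approximate outputs.} Suppose that $|\hat x_t-x_t|\le|o_t-x_t|$ and $\E(o_t-w_c^\top Y_t)^2=O(\eps^2)$. Then
\begin{align*}
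\E(\hat x_t-x_t)^2&\le(1+\eps)\,\E\,l_t(w_c)+(1+1/\eps)\,\E(o_t-w_c^\top Y_t)^2\\
&=(1+\eps)\,\E\,l_t(w_c)+O(\eps).
\end{align*}
The best filter on $I$ has loss at most $\sigma^2|I|$. So such outputs at most double the regret bounds and add $O(\eps T)$ to them.

{\it Implementation (b).} Compute $w_c$ and $z_c$ as in (a), at cost $O(\log d)$. For the outputs we use Kronecker substitution. Let $G=\lceil d/\eps\rceil$. Round $Gy_t$ and $Gw_c(i)$ to integers $\tilde y_t$ and $\tilde w(i)$ by binary search, and put $\tilde w(i)=0$ for $i\ge d$. Choose $M\ge4$ with $M=O(dG^2)$ such that any sum of at most $d$ products $\tilde w(i)\tilde y_t$ has absolute value at most $M/4$. Compute $\Phi=\sum_i\tilde w(i)M^{-i}$.

At the start of a block set $S=0$. Process the $d-1$ preceding samples, and then the samples of the block, by the rule
\[
S\leftarrow S+\tilde y_t\Phi,\qquad\nu_t\leftarrow\text{the integer nearest to }S,\qquad S\leftarrow M(S-\nu_t).
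\]
By induction, after the first assignment $S=\sum_{j\ge0}M^{-j}\sum_i\tilde w(t+j-i)\tilde y_i$, where $i$ ranges over the times processed so far. The terms with $j\ge1$ total at most $1/3$ in absolute value, so $\nu_t$ is the term with $j=0$. For $t$ in the block we output $o_t=\nu_t/G^2$, which is within $O(d/G)=O(\eps)$ of $w_c^\top Y_t$. A block needs $O(k)$ binary searches, each of $O(\log(d/\eps))$ steps. This proves (b).

{\it Implementation (c).} Claim \ref{ProbeClaim} supplies the outputs, so it remains to maintain $w_c$ with $O(k)$ probes per block. Store a second copy of each sample, rounded deterministically to a sufficiently fine grid of spacing $\Theta(T^{-3})$. Compute $z_c$ from these copies and round it to the same grid. The result $\tilde z_c$ satisfies $\Vert\tilde z_c-z_c\Vert\le T^{-2}$. Use $\tilde z_c$ in place of $z_c$, and store the running sums exactly. After each update, round the weights down to floating-point numbers, with relative error at most $1/T$.

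Every stored number has $O(\log T)$ bits. The vector $w_c$ is a function of $O(k)$ such numbers, and we recompute it exactly at the start and at the end of the block. Replacing $z_c$ by $\tilde z_c$ changes the right side of Lemma \ref{BlockLemma} by $O(k/T^2)$ for $w\in\mathcal W$. Claim \ref{ExpertClaim} holds for the vectors $\tilde z_c$, because rounding down does not increase the total weight and lowers $\ln\omega_P$ by only $O(1)$ in all. So the regret bounds are preserved, and (c) follows.
\end{proof}

\end{document}
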